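# Query Forgery for All Categorizations in a Taxonomy at Once: The Exact Worst-Case Cost in Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**—The optimal query forgery of Rebollo-Monedero and Forné is designed for one fixed set of query categories. We determine how far its guarantee can be extended when the categories form a known tree and the attacker may profile the user through any partition drawn from that tree. For known user and population distributions on a finite alphabet, one explicit strategy has Kullback-Leibler risk at most the original optimum under every such partition, provided that total traffic is multiplied by a universal constant. The constant is defined by a differential equation, and its numerical value is about 1.311. It does not depend on the size or depth of the tree. At every redundancy strictly between 0 and 1 it is the best possible in the worst case, even for a uniform population. The corresponding constants for the reversed divergence and the $\chi^2$ divergence are $\sqrt e$ and $1/\sin 1$. If the categories include the individual queries and two categories overlap without being nested, no finite constant exists.

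**Index Terms**—Azéma-Yor martingales, Kullback-Leibler divergence, privacy risk, query forgery, successive refinement, taxonomy.

## I. INTRODUCTION

In 2022, Google proposed that browsers summarize the interests of their users by means of a tree of about 350 topics. A year later, the tree was revised and had grown to 469. A user who had tuned a privacy tool to the first list would have been profiled according to the second.

Even when the tree is stable and public, its resolution is the observer's choice. One profiler records that a query concerns health, and another that it concerns oncology. A location-based service may aggregate coordinates by city in one region and by block in another. The user submits one stream of queries to all of them.

### A. State of the Art in Optimized Query Forgery

Rebollo-Monedero and Forné [1] consider a user with query distribution $q$ who forges a fraction $\rho$ of all submitted queries. Privacy risk is the Kullback-Leibler (KL) divergence between the resulting apparent distribution and the population's distribution $p$. They find the minimum risk $R(\rho)$ in closed form by water filling. The criterion is further justified in [2], and [3] solves the extension in which data may also be suppressed. In these works, user and attacker share one predefined set of categories.

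The adversarial side has been examined by Balsa, Troncoso and Diaz [4], who make the semantic classification of queries an explicit part of the model, and more recently by Houssiau *et al.* [5]. We know of no published bound on the traffic needed to meet the optimum of [1] under several categorizations together.

The closest question in information theory is successive refinement. Equitz and Cover [6] characterized the sources that can be described optimally at two fidelities at once. Lastras and Berger [7] proved that, under squared error, the loss is universally bounded. Successive refinement of privacy [8] concerns several levels of local differential privacy, rather than several resolutions of a profile.

Our tools come from martingale theory:

- The achievability proof uses the martingales of Azéma and Yor [9], through a pathwise inequality in the manner of [10], [11].
- The lower bound discretizes a martingale of the kind used by Dubins and Gilat [12], which either rises slowly or drops to its final value.
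- Optimal martingales above a floor are studied in [13]. The criterion there concerns the terminal value, whereas ours imposes a separate bound at every stopping time.

### B. Contribution and Organization of the Paper

We find the exact worst-case traffic needed to meet the optimum of [1] under all categorizations in a known taxonomy, for known $p$ and $q$. The strategy draws a random water level and then descends the tree, choosing each branch in proportion to its deficit below that level. The analysis covers the power divergences of orders 0 to 2. It also gives the exact cost when the risk may exceed the optimum by a factor $K\ge1$.

Section II formulates the problem, and Section III interprets the requirement. Section IV contains the strategy, the matching lower bound, and the impossibility result for overlapping categories. Section V works through an example, and Section VI concludes.

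## II. FORMAL PROBLEM STATEMENT

Queries take values in a finite alphabet $\Omega$. The population's distribution $p$ is strictly positive, and the user's distribution $q$ is arbitrary. As in [1], forging according to a distribution $r$ with *redundancy* $\rho$ produces the apparent distribution
$$s=(1-\rho)q+\rho r .$$
Thus a distribution $s$ is attainable with redundancy $\rho$ exactly when $s\ge(1-\rho)q$. The *traffic* is $1/(1-\rho)$ submitted queries per genuine query.

A *category system* is a family of nonempty subsets of $\Omega$ that contains $\Omega$ and all singletons. A *categorization* is a partition $\pi$ of $\Omega$ into members of the system.

The system is a *taxonomy* if any two of its members are nested or disjoint. It is then a tree with root $\Omega$, in which the children of each nonsingleton category partition it. A categorization may cut different branches at different depths.

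Fix $\alpha\in[0,2]$, and let $f\ge0$ be determined by
$$f''(x)=x^{\alpha-2},\qquad f(1)=f'(1)=0 .$$
By continuity $f(0)=1/\alpha$, which is infinite for $\alpha=0$. The *risk* of $s$ under $\pi$ is
$$D_\pi(s)=\sum_{v\in\pi}p(v)\,f\!\left(\frac{s(v)}{p(v)}\right).$$
The main case is $\alpha=1$, where $f(x)=x\ln x-x+1$ and $D_\pi$ is the KL risk of [1]. The case $\alpha=0$ is the KL divergence with its arguments reversed, the alternative mentioned in [1]. The case $\alpha=2$ is half the $\chi^2$ divergence.

The privacy-redundancy function of $\pi$ is
$$R_\pi(\rho)=\min_{s\ge(1-\rho)q}D_\pi(s).$$
Every forged distribution on $\pi$ can be realized on $\Omega$. Hence, for $\alpha=1$, this is the function of [1] for the distributions induced on $\pi$.

For $K\ge1$, we call $s$ *$(\rho,K)$-competitive* if
$$D_\pi(s)\le K\,R_\pi(\rho)\quad\text{for every categorization }\pi. \tag{1}$$
We seek the least redundancy $\rho'$ with which a competitive $s$ is always attainable. The ratio $(1-\rho)/(1-\rho')$ is the *traffic factor*.

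## III. SIMULTANEOUS OPTIMALITY AS A PRIVACY REQUIREMENT

### A. Hypothesis Testing

Suppose that an attacker sees the categories, under $\pi$, of i.i.d. queries, and tests whether they come from the user or from the population. For $\alpha=1$, Stein's lemma [14] identifies $D_\pi(s)$ as the best exponent of the false positive rate. With $K=1$, condition (1) says that no such attacker obtains a larger exponent than it would against a user who knew $\pi$ and forged optimally with redundancy $\rho$.

The finest categorization always has the largest risk, so one might protect that one alone. However, some observers receive only topics, and others have too few samples to estimate a fine profile. Section V shows that the finest optimum can expose the user to such observers when they could have been defeated completely.

### B. Successive Refinement

For a chain of increasingly fine categorizations, achieving (1) with $K=1$ and $\rho'=\rho$ would be the analogue of successive refinability [6]. We shall see that this fails in general, but that the loss is universally bounded, as it is in [7]. This extends the resemblance to rate-distortion theory observed in [1].

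## IV. OPTIMAL FORGERY OVER A TAXONOMY

Throughout this section, $\alpha\in[0,2]$ and $K\ge1$ are fixed. Write
$$f_+(x)=f(\max\{x,1\}),\qquad \ell(m)=mf'(m)-f(m),$$
so that $\ell(1)=0$ and $\ell'(m)=m^{\alpha-1}$. For $u,z>0$,
$$\alpha f(u)-uf'(u)=1-u, \tag{2}$$
$$f(uz)-f(z)-f'(z)(uz-z)=z^\alpha f(u). \tag{3}$$
Both identities follow by differentiating in $u$ and comparing at $u=1$.

### A. Critical Traffic Factor

Consider, on $0<u\le1$, the equation
$$y'=-\frac{u\,y^{1+\alpha}f'(u)}{\Delta},\qquad \Delta=K-\alpha(1-u)\,y^\alpha f(u),\qquad y(1)=1. \tag{4}$$

For $u,y\in(0,1]$ we have $f'(u)\le0$. By (2), $\alpha f(u)\le1$, and hence $\Delta\ge u>0$. The solution therefore decreases strictly as $u$ decreases from 1. Moreover, $y'/y\le-f'(u)$ if $\alpha>0$, and $y'/y=(1-u)/K$ if $\alpha=0$. Both expressions are integrable on $(0,1)$. Thus the solution exists on all of $(0,1]$, and
$$\gamma=\gamma(\alpha,K)=\lim_{u\downarrow0}y(u)\in(0,1).$$

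We shall prove that the optimal traffic factor is $1/\gamma$. The following lemma collects what is needed from (4).

**Lemma 1 (Auxiliary functions):** There exist $\bar m\in(1,\infty]$ and continuous monotone functions $a,\theta,\beta$ on $[1,\infty)$, with $a(1)=1$ and $\theta(1)=\beta(1)=0$, that have the following properties. The function $a$ is nonnegative, nonincreasing, and positive on $[1,\bar m)$. The function $\theta$ is nondecreasing, with limit $\gamma$. In addition:

(i) For all $m\ge1$,
$$a(m)=1-\int_1^m t\,d\theta(t),\qquad f(a(m))=-\int_1^m t\,d\beta(t).$$

(ii) For all $m\ge1$ and $x\ge0$,
$$f\big(a(m)+\theta(m)x\big)\le Kf_+(x)+f(a(m))+\beta(m)x .$$

(iii) On $[1,\bar m)$, the function $F(m)=a(m)+m\theta(m)$ increases strictly from 1 and satisfies
$$\int_1^m\frac{a(t)}{t^2}\,dt+\frac{F(m)}m=1,\qquad \int_1^m\frac{f(a(t))}{t^2}\,dt+\frac{f(F(m))}m=K\,\frac{f(m)}m .$$
Furthermore, $F(m)/m\to\gamma$ as $m\uparrow\bar m$.

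*Proof:* We first define everything as a function of $u$. Let $m(1)=1$ and
$$\frac{m'}m=\frac{y^\alpha f'(u)}\Delta ,$$
so that $y'/y=-u\,m'/m$. As $u$ decreases from 1 to 0, $m$ increases strictly to a limit $\bar m$. Put
$$F=my,\qquad a=uF,\qquad \theta=(1-u)y,\qquad \beta=\theta f'(F)-Kf'(m).$$
Then $F=a+m\theta$ and $F'=\theta m'$, whence $a'=-m\theta'$. By (2) and (4),
$$\theta'=-y\,\frac{K-(1-u)^2y^\alpha}{\Delta}<0 .$$
Consequently, as functions of $m$, both $\theta$ and $F$ increase and $a$ decreases. Also, $\theta$ and $F/m$ tend to $\gamma$.

The derivative of $F^\alpha f(u)-K\ell(m)$ with respect to $u$ is $m^\alpha\big(y^\alpha f'(u)-\Delta\, m'/m\big)=0$. Hence
$$F^\alpha f(u)=K\ell(m). \tag{5}$$
By (3) with $z=F$, this is equivalent to
$$f(F)-Kf(m)=f(a)+\beta m. \tag{6}$$
The differential of the left side of (6) is $\beta\,dm$. Therefore $d[f(a)]=-m\,d\beta$, and $\beta$ is monotone. This proves (i) for $m<\bar m$. It also gives
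$$\frac{d}{dm}\frac Fm=-\frac a{m^2},\qquad \frac d{dm}\frac{f(F)-Kf(m)}m=-\frac{f(a)}{m^2},$$
and integration yields (iii).

Claim (ii) is trivial for $m=1$. Fix $1<m<\bar m$, and let $\psi(x)=f(a+\theta x)-Kf_+(x)$. Since $\alpha\le2$ and $0<\theta\le1$, for $x>1$ we have
$$\psi''(x)=\theta^2(a+\theta x)^{\alpha-2}-Kx^{\alpha-2}\le(\theta^\alpha-K)\,x^{\alpha-2}\le0 .$$
By (6) and the definition of $\beta$, the line $f(a)+\beta x$ is tangent to $\psi$ at $x=m$. It therefore lies above $\psi$ on $[1,\infty)$. On $[0,1]$, the function $\psi$ is convex, meets the line at 0, and does not exceed it at 1. This proves (ii) for $m<\bar m$.

If $\alpha=0$, then (5) reads $K\ln m=f(u)$, so $\bar m=\infty$ and we are done. If $\alpha>0$, then (5) gives
$$m^{-\alpha}=1-\alpha y^\alpha f(u)/K\;\longrightarrow\;1-\gamma^\alpha/K>0 .$$
In this case $\bar m$ is finite, $a\to0$, and $f(a)$ and $\beta$ have finite limits. Extend $a,\theta,\beta$ to $m\ge\bar m$ by their limiting values. Claims (i) and (ii) persist by continuity. ∎

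### B. Explicit Strategy

Fix a taxonomy and a redundancy $\rho\in[0,1)$. Define the *load* of a category $v$ as
$$x_v=(1-\rho)\,\frac{q(v)}{p(v)} .$$
The root has load $1-\rho$, and the load of a nonsingleton category is the $p$-weighted average of the loads of its children.

For a water level $m>1$, define a random descent from the root. From a nonsingleton $v$, move to its child $c$ with probability
$$\frac{p(c)\,(m-x_c)_+}{p(v)\,d_v(m)},\qquad\text{where}\quad d_v(m)=\sum_{c\text{ child of }v}\frac{p(c)}{p(v)}\,(m-x_c)_+ .$$
The descent visits only categories with $x_v<m$. For these, $d_v(m)\ge m-x_v>0$, so the descent is well defined. Let $r_m$ be the distribution of the query at which it ends.

Write $a_\infty=\lim_{m\to\infty}a(m)$. Our strategy is
$$\rho'=1-\gamma(1-\rho),\qquad \rho' r=a_\infty\,p+\int_1^\infty(m-1+\rho)\,r_m\,d\theta(m). \tag{7}$$
By Lemma 1(i), the weights in this mixture sum to $a_\infty+(1-a_\infty)-\gamma(1-\rho)=\rho'$. Thus $r$ is a probability distribution.

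The next lemma attaches to each category a random variable that plays the role of the largest load met on the way to it.

**Lemma 2 (Record load):** For every category $v$ there is a bounded random variable $M_v\ge1$ such that, for all $m>1$,
$$(m-1+\rho)\,r_m(v)=p(v)\,(m-x_v)\,\mathrm P\{M_v<m\}. \tag{8}$$

*Proof:* Let $\Omega=v_0,\dots,v_k=v$ be the path to $v$, and let $h=\max\{1,x_{v_0},\dots,x_{v_k}\}$. Define $G(m)=0$ for $m\le h$, and
$$G(m)=\prod_{i<k}\frac{m-x_{v_i}}{d_{v_i}(m)}\qquad\text{for }m>h .$$
For any nonsingleton category $w$,
$$d_w(m)=m-x_w+\sum_{c\text{ child of }w}\frac{p(c)}{p(w)}\,(x_c-m)_+ .$$
The last sum is nonincreasing in $m$ and vanishes for large $m$. Hence each factor of $G$ is continuous and nondecreasing on $(h,\infty)$, and eventually equals 1. It follows that $G(m)=\mathrm P\{M_v<m\}$ for some bounded $M_v\ge h$.

If $1<m\le h$, the descent cannot reach $v$, and both sides of (8) vanish. If $m>h$, multiplying the transition probabilities along the path gives
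$$r_m(v)=p(v)\,\frac{m-x_v}{m-x_\Omega}\,G(m),$$
which is (8). ∎

**Theorem 3 (Achievability):** For every taxonomy, all $p$ and $q$, and every $\rho\in[0,1)$, the apparent distribution $s=(1-\rho')q+\rho' r$ given by (7) is $(\rho,K)$-competitive. Its traffic factor is $1/\gamma$.

*Proof:* By (7), (8) and Lemma 1(i), every category $v$ satisfies
$$\frac{s(v)}{p(v)}=\gamma x_v+a_\infty+\mathrm E\int_{M_v}^\infty(m-x_v)\,d\theta(m)=\mathrm E\big[a(M_v)+\theta(M_v)\,x_v\big].$$
Jensen's inequality, followed by parts (ii) and (i) of Lemma 1, gives
$$
\begin{aligned}
f\!\left(\frac{s(v)}{p(v)}\right)&\le Kf_+(x_v)+\mathrm E\big[f(a(M_v))+\beta(M_v)\,x_v\big]\\
&=Kf_+(x_v)+\int_1^\infty(x_v-m)\,\mathrm P\{M_v\ge m\}\,d\beta(m).
\end{aligned}\tag{9}
$$
The exchange of expectation and integral is valid because $M_v$ is bounded and $\beta$ is continuous and monotone.

Now fix a categorization $\pi$. Summing (8) over $v\in\pi$ yields
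$$\sum_{v\in\pi}p(v)(m-x_v)\,\mathrm P\{M_v<m\}=m-1+\rho=\sum_{v\in\pi}p(v)(m-x_v).$$
Hence $\sum_{v\in\pi}p(v)(x_v-m)\,\mathrm P\{M_v\ge m\}=0$ for every $m>1$. The integrals in (9) therefore cancel when averaged over $\pi$, and
$$D_\pi(s)\le K\sum_{v\in\pi}p(v)\,f_+(x_v).$$

Finally, any distribution $\tilde s\ge(1-\rho)q$ has $\tilde s(v)/p(v)\ge x_v$. Because $f$ is nonnegative, and increasing on $[1,\infty)$, the last sum is at most $D_\pi(\tilde s)$. It is therefore at most $R_\pi(\rho)$. ∎

The distribution of the water level in (7) depends only on $\rho$, $\alpha$ and $K$. Producing a forged query requires only the values of $p$ and $q$ on the children of the categories visited. In particular, subdividing the leaves later does not change how often any existing category is forged.

### C. Matching Lower Bound

The hard instance hides the user's interest at the bottom of a long chain of nested categories. The outermost one can be concealed perfectly, which fixes the total apparent mass inside it. Each refinement then splits off a small category that the user never queries. Competitiveness forces the user to spend some of the fixed mass there, until too little remains for the genuine queries.

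**Theorem 4 (Converse):** Let $0<\rho<1$ and $0\le\rho'<1-\gamma(1-\rho)$. There exist a taxonomy and a distribution $q$ such that, with $p$ uniform, no distribution $s\ge(1-\rho')q$ is $(\rho,K)$-competitive.

*Proof:* Let $\gamma'=(1-\rho')/(1-\rho)>\gamma$. By Lemma 1(iii), there are a rational $\mu\in(1,\bar m)$ and a number $\delta\in(0,\mu-1)$ with $F(\mu)/\mu+\delta\le\gamma'$. Put
$$\eta=\tfrac13\,\delta\,f'(F(1+\delta))>0 .$$
Choose rationals $1=m_0<\dots<m_N=\mu$ such that $f(a(\cdot))$ varies by at most $\eta$ on each interval $[m_{i-1},m_i]$. Let $w_i=1/m_{i-1}-1/m_i$. Let $\varepsilon<\min\{\rho,1-\rho\}$ be a small positive rational, to be fixed below.

*The instance.* Divide $\Omega$ into blocks $B_0,\dots,B_{N+1}$ with
$$p(B_0)=1-\varepsilon,\qquad p(B_i)=\varepsilon w_i\quad(1\le i\le N),\qquad p(B_{N+1})=\varepsilon/\mu .$$
These masses are rational, so $p$ can be taken uniform. Let $q$ put mass $\varepsilon/(1-\rho)$ on $B_{N+1}$ and the rest on $B_0$.

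For $0\le j\le N$, let $T_j=B_{j+1}\cup\dots\cup B_{N+1}$, so that $p(T_j)=\varepsilon/m_j$. The blocks, the sets $T_j$, the singletons and $\Omega$ form a taxonomy. We use only the categorizations
$$\pi_j=\{B_0,\dots,B_j,T_j\}.$$

*The separate optima.* On $\pi_j$, assign mass $\varepsilon$ to $T_j$, mass $p(B_i)$ to $B_i$ for $1\le i\le j$, and the remaining mass $1-\varepsilon-\varepsilon(1-1/m_j)$ to $B_0$. Since $\varepsilon<\rho$, this assignment dominates $(1-\rho)q$ on $\pi_j$. Hence $R_{\pi_0}(\rho)=0$, and
$$R_{\pi_j}(\rho)\le\varepsilon\,\frac{f(m_j)}{m_j}+(1-\varepsilon)\,f\!\left(1-\frac{\varepsilon(1-1/m_j)}{1-\varepsilon}\right).$$
The last term is $O(\varepsilon^2)$. Fix $\varepsilon$ so that this term is at most $\varepsilon\eta/K$ for all $j$.

*Comparison with Lemma 1.* Suppose that $s\ge(1-\rho')q$ is competitive. Write $b_i=s(B_i)/p(B_i)$ and $z_j=s(T_j)/p(T_j)$. Zero risk under $\pi_0$ forces $s(T_0)=\varepsilon$. Dropping the nonnegative contribution of $B_0$ to $D_{\pi_j}(s)$, we obtain
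$$\sum_{i=1}^j w_ib_i+\frac{z_j}{m_j}=1,\qquad \sum_{i=1}^j w_if(b_i)+\frac{f(z_j)}{m_j}\le K\frac{f(m_j)}{m_j}+\eta. \tag{10}$$

Let $a_i=w_i^{-1}\int_{m_{i-1}}^{m_i}a(t)\,t^{-2}\,dt$. This is a value of $a$ on $[m_{i-1},m_i]$. Since $\sum_i w_i<1$, Lemma 1(iii) gives
$$\sum_{i=1}^j w_ia_i+\frac{F(m_j)}{m_j}=1,\qquad \sum_{i=1}^j w_if(a_i)+\frac{f(F(m_j))}{m_j}\ge K\frac{f(m_j)}{m_j}-\eta. \tag{11}$$

Define
$$J_j=\frac{z_j-F(m_j)}{m_j}=\sum_{i=1}^jw_i(a_i-b_i),\qquad c_i=-f'(a_i),\qquad c_0=0 .$$
The $a_i$ lie in $(0,1]$ and are nonincreasing, so $c_0\le c_1\le\dots\le c_N<\infty$. Subtract the inequality in (11) from that in (10), and bound each difference of values of $f$ below by the tangent at $a_i$ or $F(m_j)$. This gives
$$\sum_{i=1}^jc_i(J_i-J_{i-1})+f'(F(m_j))\,J_j\le2\eta .$$
After summation by parts,
$$\sum_{i=1}^j(c_i-c_{i-1})(J_j-J_{i-1})+f'(F(m_j))\,J_j\le2\eta. \tag{12}$$

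*The contradiction.* We have $s(T_N)\ge(1-\rho')q(T_N)=\gamma'\varepsilon$. Thus $z_N/\mu\ge\gamma'$, and $J_N\ge\delta$.

Choose $j\in\{0,\dots,N\}$ maximizing $J_j$. Then $J_j\ge\delta$, and the sum in (12) is nonnegative. Since $a_i\le1$ and $b_i\ge0$, we also have $J_j\le1-1/m_j\le m_j-1$, so $m_j\ge1+\delta$. The left side of (12) is therefore at least $\delta f'(F(1+\delta))=3\eta$, a contradiction. ∎

By Theorems 3 and 4, for every $\rho\in(0,1)$, the least redundancy that suffices for all taxonomies and all distributions is exactly
$$\rho'=1-\gamma(\alpha,K)\,(1-\rho).$$
Because $p$ is uniform in Theorem 4, the same value is optimal for the entropy-maximization problem of [1]. Because $\gamma<1$ for every $K$, no finite multiple of the separate optima can be guaranteed without extra traffic.

### D. Values of the Traffic Factor

Equation (4) can be solved at both ends of the range of $\alpha$, and its solution is easily bounded in the KL case.

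**Proposition 5 (Evaluation):** For every $K\ge1$,
$$\gamma(0,K)=e^{-1/(2K)},\qquad \gamma(2,K)=\sqrt K\,\sin\frac1{\sqrt K}.$$
For the KL risk, $5/4\le1/\gamma(1,1)\le3/2$, and for $K>1$,
$$1+\frac1{4K}\le\frac1{\gamma(1,K)}\le1+\frac1{4(K-1)} .$$

*Proof:* For $\alpha=0$, integrate $y'/y=(1-u)/K$.

For $\alpha=2$, equation (5) reads $(m\theta)^2=K(m^2-1)$. With $m=\sec\omega$, we get $\theta=\sqrt K\sin\omega$ and $da=-m\,d\theta=-\sqrt K\,d\omega$. The function $a$ reaches 0 at $\bar m$, which therefore corresponds to $\omega=1/\sqrt K$. At that point $\theta=\gamma$.

For $\alpha=1$, write $L=\ln(1/u)$. Equation (4) gives
$$\frac1\gamma=1+\int_0^1\frac{uL}{\Delta}\,du .$$
Now use $K-1\le\Delta\le K$ and $\int_0^1uL\,du=1/4$. When $K=1$, we also have $\Delta\ge1-f(u)=u(1+L)$. Since $\int_0^1L\,du=1$, Jensen's inequality bounds $\int_0^1L/(1+L)\,du$ by $1/2$. ∎

The factors for $K=1$ are listed below. The KL entry is a numerical (Runge-Kutta) evaluation of the constant defined by (4). No proof depends on its digits.

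| Risk | Optimal traffic factor |
|---|---|
| $\chi^2$ divergence | $1/\sin1\approx1.188$ |
| KL divergence, as in [1] | $\approx1.311$ |
| Reversed KL divergence | $\sqrt e\approx1.649$ |

### E. Overlapping Categories

Our last theorem shows that taxonomies are the only category systems with a finite worst-case traffic factor.

**Theorem 6 (Necessity of the tree):** Suppose that a category system is not a taxonomy. For all $\rho\in(0,1)$ and $\rho'\in[0,1)$, there exist strictly positive $p$ and $q$ such that no distribution $s\ge(1-\rho')q$ is $(\rho,K)$-competitive, whatever the value of $K$.

*Proof:* There are categories $A$ and $B$ and queries $i\in A\cap B$, $j\in A\setminus B$ and $k\in B\setminus A$. Let $\delta=\rho/3$. Choose a positive $p$ with
$$p(j),\,p(k)\ge\tfrac13,\qquad p(A\cap B)<(1-\rho')\,\delta .$$
Let $q$ be $(1-\delta)p$ plus a mass $\delta$ at $i$.

Let $\pi_A$ consist of $A$ and the singletons outside it. We have $(1-\rho)q(A)\le(1-\rho)p(A)+\delta\le p(A)$, and $q\le p$ outside $A$. Thus $R_{\pi_A}(\rho)=0$. The same holds for the analogous categorization $\pi_B$.

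A competitive $s$ must therefore agree with $p$ on the set $A$ and on every query outside $B$. Subtracting the mass of $A\setminus B$ from that of $A$, we find
$$s(A\cap B)=p(A\cap B)<(1-\rho')\,\delta\le(1-\rho')\,q(A\cap B),$$
contrary to $s\ge(1-\rho')q$. ∎

## V. A SIMPLE, CONCEPTUAL EXAMPLE

Three queries already exhibit most of the worst-case cost. Let queries 2 and 3 form a category, and take
$$p=(0.97,\,0.02,\,0.01),\qquad q=(0.94,\,0,\,0.06),\qquad\rho=1/2 .$$
The coarse categorization is $\{\{1\},\{2,3\}\}$, and the fine one consists of the singletons. The category $\{2,3\}$ has load 1, and query 3 has load 3.

### A. KL Risk

The coarse optimum is 0. The fine optimum is approximately 0.0132, attained by the water-filling solution $s\approx(0.9504,\,0.0196,\,0.03)$ of [1].

The two goals conflict. The fine solution has coarse risk of about 0.0055. Fine water filling continues to leak at the coarse resolution until the redundancy reaches $5/6$, which triples the traffic. Conversely, zero coarse risk at redundancy $1/2$ forces $s=(0.97,\,0,\,0.03)$, whose fine risk is about 0.0330.

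A distribution meeting both optima must have the form $(0.97,\,0.03-t,\,t)$, with $t$ at most about 0.0237. This requires a redundancy of about 0.605, a traffic factor of about 1.27. Theorem 3 uses a redundancy of about 0.619, and that value would suffice for any taxonomy and any pair of distributions.

### B. $\chi^2$ Risk

For $\alpha=2$ and $K=1$, the strategy (7) is elementary. Draw an angle $\omega\in[0,1]$ with density proportional to $1-(1-\rho)\cos\omega$, and descend the tree at water level $\sec\omega$.

In the example the level never reaches 3, so query 3 is never forged, and
$$s=\big(0.97,\ 0.03\,(1-\sin1),\ 0.03\sin1\big).$$
The coarse risk is zero. The fine risk is about 0.0174, against a fine optimum of about 0.0202 at redundancy $1/2$.

## VI. CONCLUDING REMARKS

The optimum of [1] presupposes that the user knows the attacker's categories. Within a known taxonomy, that knowledge is worth at most about 31% of the total traffic under the KL risk, and this figure is sharp at every redundancy strictly between 0 and 1. Water filling down the tree at a random level attains the bound, however many categorizations the tree admits.

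The model retains the limitations of [1]. It deals with relative frequencies, assumes that $p$ and $q$ are known, and ignores timing. In addition, our comparison of risks is multiplicative, and the instances that approach the constant in Theorem 4 have small absolute risks. We have not determined the best additive guarantee.

Theorem 6 lets the attacker combine overlapping categories freely. A natural intermediate case has two taxonomies, say topic and location, that are independent in the population, with the attacker restricted to products of one categorization from each. We leave open whether a universal traffic factor exists in that case.
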